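# Hölder continuity of parametric vector optimization problems with piecewise polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Xue (J. Inequal. Appl. 2016:314, 2016) proved upper Hölder continuity of the solution mapping of a perturbed vector optimization problem under a strong domination property. We remove this assumption and add a lower estimate when the unperturbed problem has a compact feasible set, a polyhedral ordering cone and piecewise polynomial data. The perturbations are of Hölder type and need not be polynomial. For $n$ variables, $m$ objectives and degree $d$, put $N=n\min\{m,n+1\}$. The weak solution mapping is always upper Hölder of order $(4d)^{-N}$ in the size of the perturbation. The solution mapping is Hausdorff continuous at the reference parameter under all admissible perturbations if and only if the strictly efficient solutions are dense among the weak solutions. In that case it satisfies a two-sided Hölder estimate of order $(128d)^{-N}$. The power $N$ of $d$ is optimal for $m\le 2$ and for $m\ge 2n$, and is always optimal up to a factor of two.

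**MSC:** 90C29; 90C31; 90C23; 14P10

**Keywords:** vector optimization problem; solution mapping; optimal value mapping; Hölder continuity; error bound

## 1 Introduction

A basic question in parametric optimization is how far the solutions can move when the data change slightly. For scalar problems, Hölder estimates are usually derived from a growth condition; see Bonnans and Shapiro [1]. For vector problems, Bednarczuk [2] used weak sharp efficiency, and Li and Li [3] used strong convexity. Hu and Xue [4, Theorem 3.1] showed that a strong global domination property of order $\beta$ makes the solution mapping upper Hölder of order $1/\beta$ in the size of the perturbation.

This property can fail for every $\beta$, even for a cubic problem in one variable (Example 2.1). Moreover, an upper estimate does not prevent a part of the solution set from disappearing. It is therefore natural to ask what the form of the data alone guarantees.

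Several effective results are known for polynomial data of degree $d$ in $n$ variables. Kollár [5] and Basu and Mohammad-Nezhad [6] bounded Łojasiewicz exponents by $d^{O(n)}$. Hölder-type weak sharp minima of polynomial vector problems were studied in [7, 8] under conditions at infinity. The quantity that controls general perturbations, however, is the merit function of Liu, Ng and Yang [9] (see also [10]), which is a supremum over the feasible set. Explicit error bounds for suprema of polynomials are due to Li, Mordukhovich, Nghia and Pham [11]. The power of $d$ in their bounds grows with the number of constraints and exceeds the product of the numbers of outer and inner variables. For the merit function this product is at least $n^2$, even with two objectives.

In this paper we treat piecewise polynomial problems with $m$ objectives, a polyhedral cone and a compact feasible set. We show that the relevant power of $d$ is at most
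$$N:=n\min\{m,n+1\},$$
whatever the number of constraints. Theorem 4.1 gives the upper estimate of [4] for weak solutions with no domination assumption. Theorem 4.2 gives a lower estimate, uniform over all strictly efficient solutions; we know of no earlier effective estimate of this kind. Theorem 4.3 replaces the domination property by density conditions that are necessary and sufficient. Theorem 4.4 gives lower bounds. In particular, for two objectives and fixed $n$, the worst Hölder order is $d^{-2n}$ up to a constant factor.

For general data in normed spaces we do not improve the order in [4]. For $3\le m<2n$ our upper and lower bounds do not coincide. The qualitative side of Theorem 4.3 belongs to the theory of semicontinuity and essential solutions [12, 13]; our contribution is the rate.

Section 2 contains the definitions and the tools that we quote. Section 3 proves two growth properties of the unperturbed problem. Section 4 deals with the solution mappings, and Section 5 with the optimal value mappings.

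## 2 Preliminaries

Let $X,Y,\Lambda,M$ be normed spaces, and let $C\subsetneq Y$ be a closed, convex and pointed cone with nonempty interior. Given $f:X\times\Lambda\to Y$ and $\Phi:M\rightrightarrows X$ with nonempty values, consider
$$(\mathrm{VOP}_{\lambda,\mu})\qquad C\text{-}\min f(x,\lambda)\quad\text{subject to } x\in\Phi(\mu).$$
A point $x\in\Phi(\mu)$ is a *solution* (resp. *weak solution*) if $f(x,\lambda)-f(y,\lambda)\notin C\setminus\{0\}$ (resp. $\notin\operatorname{int}C$) for all $y\in\Phi(\mu)$. These points form the sets $S(\lambda,\mu)$ and $WS(\lambda,\mu)$. Their images under $f(\cdot,\lambda)$ are $V(\lambda,\mu)$ and $WV(\lambda,\mu)$.

We fix $(\lambda_0,\mu_0)$, call the corresponding problem (VOP), and write $f,\Phi,S,WS,V,WV$ for its data and solution sets. A point $x\in\Phi$ is *strictly efficient* if $y\in\Phi$ and $f(x)-f(y)\in C$ imply $y=x$. The set $S_*$ of such points satisfies $S_*\subset S\subset WS$.

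We put $e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, with $e(\emptyset,B)=0$, and $H(A,B)=\max\{e(A,B),e(B,A)\}$. The following assumptions concern the parameters with $\|\lambda-\lambda_0\|\le t_f$ and $\|\mu-\mu_0\|\le t_\Phi$. All constants are positive.

- **(H1)** $H(\Phi(\mu),\Phi)\le h_\Phi\|\mu-\mu_0\|^\alpha$.
- **(H2)** For $x,x'\in\bigcup_\mu\Phi(\mu)$, we have $\|f(x)-f(x')\|\le m_f\|x-x'\|^\gamma$ and $\|f(x,\lambda)-f(x)\|\le n_f\|\lambda-\lambda_0\|^\delta$.
- **(H3)** $\Phi(\mu)$ is closed and $f(\cdot,\lambda)$ is continuous on it.

Assumptions (H1) and (H2) follow from conditions (i) and (iii) of [4, Theorem 3.1]. A perturbation is *admissible* if it satisfies (H1)–(H3). Its size is measured by
$$\Delta=h_\Phi\|\mu-\mu_0\|^\alpha,\qquad \varepsilon=2m_f\Delta^\gamma+2n_f\|\lambda-\lambda_0\|^\delta .$$

The function $\|v\|_+=\operatorname{dist}(v,Y\setminus C)$ is 1-Lipschitz and is positive exactly on $\operatorname{int}C$. Following [9], we use the merit function
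$$\theta(x)=\sup_{y\in\Phi}\|f(x)-f(y)\|_+,\qquad x\in\Phi .$$

**Definition 2.1** ([4]) The *strong global domination property* (SGDP) of order $\beta$ holds on $S$ (resp. $WS$) with constant $l_s>0$ if every $x\in\Phi$ admits $x_0\in S$ (resp. $WS$) with $l_s\|x-x_0\|^\beta\le\|f(x)-f(x_0)\|_+$.

**Remark 2.1** Either form of SGDP gives $\theta\ge l_s\operatorname{dist}(\cdot,WS)^\beta$ on $\Phi$. SGDP on $S$ also forces $S=WS$, because $x_0=x$ whenever $x\in WS$.

**Example 2.1** Let $C=\mathbb R^2_+$, $\Phi=[-2,3]$ and $f(x)=(x,3x-x^3)$. Then $S_*=S=[-2,-1]\cup(2,3]$ and $WS=\operatorname{cl}S_*$. Let $x\uparrow2$. Any $x_0\in WS$ with $f(x)-f(x_0)\in C$ satisfies $x_0\le-1$ and $\|f(x)-f(x_0)\|_+\le 3x-x^3+2\to0$. Hence SGDP fails for every order, on both $S$ and $WS$. Theorems 4.1–4.3 below apply to this problem.

**Definition 2.2** (VOP) is *of type $(n,m,d)$*, where $d\ge1$, if $X=\mathbb R^n$, $Y=\mathbb R^m$, the cone $C$ is polyhedral, and $\Phi$ is a finite union of pieces
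$$\Phi_\pi=\{x: g_{\pi l}(x)\le0,\ l=1,\dots,l_\pi\}$$
with $f=f_\pi$ on $\Phi_\pi$. Here the $g_{\pi l}$ and the components of $f_\pi$ are polynomials of degree at most $d$.

For such problems $\Phi$ is closed and $f$ is continuous on $\Phi$. We use maximum norms; other norms only change multiplicative constants. Fix $\mathbf e\in\operatorname{int}C$ and write $C=\{v:\ell_i(v)\ge0\text{ for all }i\}$ with finitely many linear functionals satisfying $\ell_i(\mathbf e)=1$. Put
$$\varphi(v)=\min_i\ell_i(v),\qquad \vartheta(x)=\sup_{y\in\Phi}\varphi(f(x)-f(y)),$$
$$\beta_1=(4d)^N,\qquad \beta_2=(128d)^N .$$
On $\Phi$, the function $\vartheta$ is nonnegative and lower semicontinuous, vanishes exactly on $WS$, and lies between two positive multiples of $\theta$.

Besides the theorems of Sard, Carathéodory and Gordan, we use the following facts.

- **(F1)** [14] A semialgebraic set has finitely many connected components, each path connected, and their number is bounded in a semialgebraic family. Semialgebraic set-valued mappings have semialgebraic selections. Semialgebraic functions of one variable are piecewise $C^1$. Continuous semialgebraic mappings on compact sets are Hölder.
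- **(F2)** [15] Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. It does not increase under intersection with an affine subspace, or under passage to the closure of an affine image. A proper subvariety of degree $E$ lies in a hypersurface of degree at most $E$.
- **(F3)** [16] For a Lipschitz function $\psi$ on $\mathbb R^m$, the generalized gradient $\partial\psi(v)$ is the convex hull of the limits of gradients at points tending to $v$. If $U$ is $C^1$ and $\psi\circ U$ has a local minimum at $z$, then $\xi\circ DU(z)=0$ for some $\xi\in\partial\psi(U(z))$.

## 3 Growth properties of (VOP)

In this section (VOP) is of type $(n,m,d)$. We localize the problem to a cube with center $a$ and radius $r>0$, and show that the resulting optimal value satisfies an algebraic equation of controlled degree in $b=(a,r)$. Such a value cannot be nonzero and very small for all nearby cubes.

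"Boundedly many" always refers to a bound depending only on $n,m,d$ and on the numbers of pieces, constraints and functionals $\ell_i$.

Call $\mathcal G\subset\mathbb R^{n+1}\times\mathbb R$ *$(J,E)$-thin* if it is covered by the zero sets of $J$ nonzero real polynomials of degree at most $E$. Put
$$\Omega(x,\rho)=\{(a,r):\|a-x\|\le\rho,\ \rho\le r\le2\rho\}.$$

**Lemma 3.1**

(i) *Every sequence of $(J,E)$-thin sets has a subsequence whose outer limit (the set of cluster points) is $(J,E)$-thin.*

(ii) *Let $\mathcal G$ be $(J,E)$-thin and let $B\subset\mathbb R^n$ be bounded. There is $c>0$ with the following property. Let $x\in B$, $0<\rho\le1$ and $\tau>0$. If, for every $b$ in a dense subset of $\Omega(x,\rho)$, there is $t$ with $(b,t)\in\mathcal G$ and $0<|t|\le\tau$, then $\tau\ge c\rho^E$.*

*Proof* (i) Normalize the coefficient vectors of the polynomials and pass to a subsequence along which they converge.

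(ii) We may assume that $\tau\le1$. Divide each covering polynomial $P_j(b,t)$ by the largest possible power of $t$. Then $p_j=P_j(\cdot,0)\not\equiv0$, and the zeros with $t\ne0$ are unchanged. By the mean value theorem and density,
$$\min_j|p_j|\le c_0\tau\quad\text{on }\Omega(x,\rho)=(x,0)+\rho\,\Omega(0,1),$$
where $c_0$ is independent of $x,\rho,\tau$.

The leading homogeneous part of $q_j(b)=p_j((x,0)+\rho b)$ is $\rho^{\deg p_j}$ times that of $p_j$. Hence the coefficient norm of $q_j$ is at least $c_1\rho^E$, with $c_1>0$ fixed. The function
$$(\tilde q_1,\dots,\tilde q_J)\mapsto\max_{\Omega(0,1)}\min_j|\tilde q_j|$$
is continuous and positive on the compact set of $J$-tuples of norm-one polynomials of degree at most $E$. If $c_2>0$ is its minimum, then $c_1c_2\rho^E\le c_0\tau$. □

**Lemma 3.2** *Let $L(z,\omega)$ be a real polynomial on $\mathbb R^q\times\mathbb R^s$, of degree at most $d$ in $z$ and at most $d'\ge 1$ in $\omega$. Let $I\subset\{1,\dots,q\}$ and let $A:\mathbb R^{n+1}\to\mathbb R^I$ be linear. Consider the pairs $(b,t)$ such that $t=L(z,\omega)$ and $z_I=Ab$ at some point where all first partial derivatives of $L$, except possibly those in $z_I$, vanish. These pairs are zeros of one nonzero real polynomial of degree at most*
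$$\binom{q+s}{q}d^q(d')^s. \tag{3.1}$$
*If $I=\emptyset$, this polynomial depends only on $t$.*

*Proof* By restricting $z_I$ to the range of $A$, which does not increase $q$, we may assume that $A$ is onto. Let $W\subset\mathbb C^{q+s}$ be the common zero set of the indicated derivatives. The differential of $L$ vanishes along each fiber $W\cap\{z_I=\text{const}\}$, so $L$ is constant on every irreducible component of the fiber. Thus the image of $W$ under $(z_I,L)$ has dimension at most $|I|$.

Embed $\mathbb C^{q+s}$ by all monomials of degree at most $d$ in $z$ and at most $d'$ in $\omega$. The image is an affine part of a Segre–Veronese variety, whose degree is (3.1). In these coordinates $W$ is a section by an affine subspace, and $(z_I,L)$ is an affine mapping. By (F2), a nonzero complex polynomial of degree at most (3.1) vanishes on the image of $W$. Take its real or imaginary part, whichever is nonzero, and substitute $z_I=Ab$. □

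Suppose for the moment that $\Phi$ is compact, and fix a closed cube $Q$ with $\Phi\subset\operatorname{int}Q$. Let $D$ be either $Q$ or
$$D_b=\{y\in Q:\|y-a\|\ge5r\},$$
and assume that $D\cap\Phi\ne\emptyset$. A coordinate $y_\nu$ of $y\in D$ is *fixed* if $D=D_b$ and $|y_\nu-a_\nu|=5r$. Otherwise it is *free*. For $K>0$ put $g_{\pi0}=0$, $h_{\pi il}=\ell_i\circ f_\pi+Kg_{\pi l}$ for $0\le l\le l_\pi$, and
$$\psi_K(v)=\max_\pi\max_{y\in D}\min_{i,l}\,[\ell_i(v)-h_{\pi il}(y)],\qquad \psi(v)=\max_{y\in\Phi\cap D}\varphi(v-f(y)).$$

The inner minimum equals $\varphi(v-f_\pi(y))-K\max_lg_{\pi l}(y)$, so $\psi_K$ is an exterior penalty approximation of $\psi$. By compactness $\psi_K\to\psi$ pointwise. The functions are equi-Lipschitz, so the convergence is uniform on bounded sets.

The penalty is bounded away from zero on $\partial Q$, and the oscillation of $\varphi(v-f_\pi(y))$ over $\pi$ and $y\in Q$ is bounded uniformly in $v$. Hence there is $K_0$, independent of $v$ and $b$, such that all maximizers $y$ lie in $\operatorname{int}Q$ for $K\ge K_0$. From now on $K\ge K_0$ is an integer.

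Let $\Xi(v)$ be the set of functionals $\xi=\sum_{i,l}w_{il}\ell_i$, where $w$ is a probability vector and, for some $\pi$ and $y\in D$,
$$\begin{aligned}&\ell_i(v)-h_{\pi il}(y)=\psi_K(v)&&\text{whenever }w_{il}>0,\\ &\textstyle\sum_{i,l}w_{il}\,\partial_\nu h_{\pi il}(y)=0&&\text{for all free }y_\nu.\end{aligned} \tag{3.2}$$
We claim that
$$\partial\psi_K(v)\subset\operatorname{conv}\Xi(v). \tag{3.3}$$
The graph of $\Xi$ is closed, since a coordinate that is free at a limit point is free nearby. Let $\psi_K$ be differentiable at $v$, and let $(\pi,y)$ be a maximizer. Small changes of the free coordinates keep $y$ in $D$. As a function of $v'$ and these coordinates,
$$\min_{i,l}[\ell_i(v')-h_{\pi il}(y')-\psi_K(v')]$$
therefore has the local maximum $0$ at $(v,y)$. By Gordan's theorem a convex combination of the active gradients vanishes, which means that $\nabla\psi_K(v)\in\Xi(v)$. Now (F3) gives (3.3).

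The use of Carathéodory's theorem to build a Lagrangian in several copies of the inner variable follows [11]. What matters below is how few copies are needed.

**Lemma 3.3** *Let $\zeta=(x,u)\in\mathbb R^n\times\mathbb R^{s_0}$. Let $G_1,\dots,G_{n_1}$ and the $m$ components of $U$ be polynomials of degree at most $d$ in $x$ and at most $1$ in $u$. Suppose that $\bar\zeta$ locally minimizes $\psi_K\circ U$, with value $t$, subject to $G_1=\dots=G_{n_1}=0$ and some constraints of the form $x_\nu=a_\nu$ or $x_\nu=a_\nu\pm r$. Suppose that all constraint gradients are linearly independent at $\bar\zeta$, and let $\mathcal Z$ be the local constraint manifold. Then the following hold.*

(i) *There are linearly independent $\xi_1,\dots,\xi_k\in\Xi(U(\bar\zeta))$, with $k\le\min\{m,\dim\mathcal Z+1\}$, and a convex combination $\bar\xi$ of them such that $\bar\xi\circ U$ is stationary on $\mathcal Z$ at $\bar\zeta$.*

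(ii) *The pair $(b,t)$ is as in Lemma 3.2 with $q=n(k+1)$, $s\le q+2s_0$ and $d'=2$. If $s_0=0$, one can take $d'=1$. Given $K$, $U$ and the $G_j$, with $s_0\le 2n$, the triple $(L,I,A)$ is one of boundedly many triples independent of $b$.*

*Proof* (i) By (F3) in a chart of $\mathcal Z$, and by (3.3), some $\bar\xi\in\operatorname{conv}\Xi(U(\bar\zeta))$ makes $\bar\xi\circ U$ stationary. Apply Carathéodory's theorem for cones to the images under the linear mapping
$$\xi\mapsto\big(\xi(\mathbf e),\ \xi\circ DU(\bar\zeta)|_{T_{\bar\zeta}\mathcal Z}\big).$$
It represents $(1,0)$ as a positive combination, with weights $\tau_j$, of linearly independent images of $\xi_1,\dots,\xi_k\in\Xi(U(\bar\zeta))$. Since $\xi_j(\mathbf e)=1$, the weights sum to one. The $\xi_j$ are linearly independent too, and (i) follows with $\bar\xi=\sum_j\tau_j\xi_j$.

(ii) Let $(\pi_j,y^j,w^j)$ correspond to $\xi_j$ in (3.2). The polynomials
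$$\ell_i(U(\zeta))-h_{\pi_jil}(y^j),\qquad w^j_{il}>0,$$
in the variables $(\zeta,y^1,\dots,y^k)$ all take the value $t$ at the given point. Their convex combination with weights $\tau_jw^j_{il}$ is stationary with respect to $\zeta\in\mathcal Z$ and the free coordinates of the $y^j$. By Carathéodory's theorem, the same is true of a convex combination of some of them, say $\phi_0,\dots,\phi_{n_0}$, with $n_0\le\dim\mathcal Z+nk$. Put
$$L=\phi_0+\sum_{\iota=1}^{n_0}\chi_\iota(\phi_\iota-\phi_0)+\sum_{j=1}^{n_1}\eta_jG_j, \tag{3.4}$$
with $z=(x,y^1,\dots,y^k)$ and $\omega=(u,\chi,\eta)$.

Let $I$ index the prescribed coordinates of $x$ and the fixed coordinates of the $y^j$. These are linear functions of $b$. The Lagrange multiplier rule gives a point with $L=t$ at which all the other derivatives vanish. Since $n_1+\dim\mathcal Z\le n+s_0$, we have $s=s_0+n_0+n_1\le q+2s_0$. The triple $(L,I,A)$ is determined by a choice of indices and signs. □

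**Proposition 3.1** *Let (VOP) be of type $(n,m,d)$ with $WS\ne\emptyset$. For every bounded set $B\subset\mathbb R^n$ there is $l>0$ such that*
$$\vartheta(x)\ge l\operatorname{dist}(x,WS)^{\beta_1}\qquad\text{for all }x\in\Phi\cap B .$$

*Proof* Put $t(b)=\min\{\vartheta(x):x\in\Phi,\ \|x-a\|\le r\}$. We claim that, after discarding a null set of parameters $b$, the pairs $(b,t(b))$ with $t(b)$ finite form a $(J,\beta_1)$-thin set, with boundedly many polynomials.

First let $\Phi$ be compact, take $D=Q$, and fix $\pi$. For each $K$, use Sard's theorem to choose $c_l\in(0,1/K)$ such that every subvector of $(c_l)_{l\ge1}$ is a regular value of the corresponding subvector of $(g_{\pi l})_{l\ge1}$. Put
$$t_{\pi K}(b)=\min\{\psi_K(f_\pi(x)): g_{\pi l}(x)\le c_l\ (l\ge1),\ \|x-a\|\le r\}.$$
By Sard's theorem again, for almost every $b$ and all $K$, the active constraints have independent gradients at every feasible point. For such $b$, if the problem is feasible, apply Lemma 3.3 at a minimizer $x$, with $s_0=0$, $U=f_\pi$ and the active constraints. Write $t=t_{\pi K}(b)$. There are three cases.

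*Case 1: no face of the cube is active.* Then $I=\emptyset$. By Lemma 3.2, $t$ is one of boundedly many numbers $t_0$, and each of them gives a polynomial $t-t_0$ of degree one.

*Case 2: a face is active and $k\le m-1$.* Then $\dim\mathcal Z\le n-1$, so $k\le\min\{m-1,n\}$ and $q\le N$. The degree (3.1) is at most $\binom{2N}{N}d^N\le\beta_1$.

*Case 3: $k=m$.* Let $T$ be the set of all $v\in\mathbb R^m$ for which there are pieces $\pi_j$, points $y^j\in\mathbb R^n$ and probability vectors $w^j$, $j=1,\dots,m$, such that
$$\ell_i(v)=h_{\pi_jil}(y^j)\ \text{ whenever }w^j_{il}>0,\qquad\sum_{i,l}w^j_{il}\nabla h_{\pi_jil}(y^j)=0, \tag{3.5}$$
and the functionals $\xi_j=\sum_{i,l}w^j_{il}\ell_i$ are linearly independent. By (3.2), $v_0:=f_\pi(x)-t\mathbf e\in T$.

The set $T$ is finite. Otherwise, by (F1), it would contain a $C^1$ arc with $\dot v\ne0$ along which the $\pi_j$ and the supports of the $w^j$ are constant and the $y^j$ are $C^1$. Differentiating the first equations in (3.5) and summing with the weights $w^j_{il}$ gives $\xi_j(\dot v)=0$ for all $j$. Hence $\dot v=0$, a contradiction. By (F1), $T$ has boundedly many points.

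The polynomials $\ell_i(f_\pi(\cdot)-v_0)$ all equal $t$ at $x$, and their convex combination $\bar\xi(f_\pi(\cdot)-v_0)$ is stationary on $\mathcal Z$. Forming (3.4) with these polynomials gives a Lagrangian with $z=x$, $s\le n$ and $d'=1$. Thus each $v_0\in T$ contributes boundedly many polynomials of degree at most $(4d)^n$.

Consequently, the graph of $t_{\pi K}$ over the retained parameters is thin, with degree $\beta_1$ and boundedly many polynomials. If the cube meets $\Phi_\pi$, then $t_{\pi K}(b)$ converges to the minimum of $\vartheta$ on their intersection. This follows from compactness, $0<c_l<1/K$, and the locally uniform convergence of $\psi_K$. Taking the union over $\pi$ and applying Lemma 3.1(i) proves the claim for compact $\Phi$.

If $\Phi$ is unbounded, apply this to $\Phi\cap[-R,R]^n$ for large integers $R$. The number $J$ does not depend on $R$. The corresponding functions $\vartheta$ are continuous and increase to the original one, so their minima on a fixed compact set converge to its minimum. Lemma 3.1(i) gives the claim again.

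Finally, let $x\in(\Phi\cap B)\setminus WS$ with $\vartheta(x)<\infty$, and put $\rho=\min\{1,\operatorname{dist}(x,WS)/4\}>0$. For $b\in\Omega(x,\rho)$ the cube contains $x$ and misses $WS$, so $0<t(b)\le\vartheta(x)$. Lemma 3.1(ii) yields $\vartheta(x)\ge c\rho^{\beta_1}$. Since $\operatorname{dist}(\cdot,WS)$ is bounded on $B$, the proposition follows. □

The lower estimate needs a different property. Near each strictly efficient solution we look for a point that no distant point comes close to dominating.

**Proposition 3.2** *Let (VOP) be of type $(n,m,d)$ with $\Phi$ compact. There are $c,\rho_0>0$ such that, for all $x_0\in S_*$ and $0<\rho\le\rho_0$, some $x\in\Phi$ satisfies*
$$y\in\Phi,\quad\varphi(f(x)-f(y))>-c\rho^{\beta_2}\quad\Longrightarrow\quad\|y-x_0\|\le12\rho. \tag{3.6}$$

*Proof* The set $S_*$ is semialgebraic, so it has finitely many components. Suppose first that $\{x_0\}$ is one of them. Minimizing $\max_i\ell_i(f(y)-f(x_0))$ over $\Phi$ is a problem of type $(n,1,d)$ with the unique solution $x_0$. Proposition 3.1 gives
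$$-\varphi(f(x_0)-f(y))\ge l\|y-x_0\|^{(4d)^n}\qquad(y\in\Phi),$$
so (3.6) holds with $x=x_0$, $c\le l$ and $\rho\le1$.

It remains to treat the components with more than one point. These exist only if $m\ge2$. Choose $\rho_0\le1$ such that each of them has diameter greater than $20\rho_0$.

*Step 1: low-dimensional approximation of $S_*$.* For each $K$ we construct boundedly many compact sets of points $\zeta=(x,u)$, called *models*, each with a mapping $U$ as in Lemma 3.3. They are given by polynomial constraints whose active gradients are independent. Their equality constraints define manifolds of dimension $\min\{m-1,n\}$. They are bounded uniformly in $K$ and have two further properties.

- (a) If $\zeta_K$ lies in a model and $(x_K,U(\zeta_K))\to(x,v)$ along a subsequence, then $x\in\Phi$ and $v\in f(x)+C$.
- (b) For each $x_*\in S_*$ and large $K$ there are points $\zeta_K$ in the models with $(x_K,U(\zeta_K))\to(x_*,f(x_*))$.

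Fix $R>1$ larger than the norms of all points of $\Phi$ and $f(\Phi)$. Every model includes the constraints $\pm\zeta_\nu\le R+c_\nu^\pm$. All constants denoted by $c$ with indices in this step lie in $(0,1/K)$. By Sard's theorem, almost every choice of them makes the active gradients independent in all models at once. We fix such a choice.

If $m\ge n+1$, take for each $\pi$ the model with $\zeta=x$, $U=f_\pi$ and the constraints $g_{\pi l}(x)\le c_l$, $l\geq1$. Properties (a) and (b) are immediate.

If $m\le n$, take a model for each $\pi$ and each nonempty set $\mathcal J$ of at most $n+1$ pairs $(i,l)$. Here $u=(v,w)$, where $v\in\mathbb R^m$ and $w$ ranges over the hyperplane $\sum_{\mathcal J}w_{il}=1$. Thus $s_0=m+|\mathcal J|-1\le2n$. We set $U(\zeta)=v$ and impose
$$\begin{aligned}&h_{\pi il}(x)-\ell_i(v)\le c_{il}\quad\text{for all }(i,l),\text{ with equality for }(i,l)\in\mathcal J,\\ &\textstyle\sum_{\mathcal J}w_{il}\,\partial_\nu h_{\pi il}(x)=c'_\nu\quad(\nu=1,\dots,n),\end{aligned}$$
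where $c_{il}$ and $c'_\nu$ do not depend on $\mathcal J$. There are $n+|\mathcal J|$ equations in $n+s_0$ variables, so the dimension is $m-1$. Property (a) follows from the first line as $K\to\infty$.

For (b), let $x_*\in S_*\cap\Phi_\pi$, and let $x_K$ minimize over $Q$ the function
$$\max_{i,l}[h_{\pi il}(x)-\ell_i(f(x_*))-c_{il}]-\langle c',x\rangle .$$
Denote the maximum at $x_K$ by $\tau_K$. Comparison with $x_*$ gives $\limsup\tau_K\le0$. Hence every cluster point $x$ of $(x_K)$ lies in $\Phi_\pi$ and satisfies $f(x_*)-f(x)\in C$. Strict efficiency gives $x_K\to x_*$, and then the terms with $l=0$ give $\tau_K\to0$.

For large $K$ we have $x_K\in\operatorname{int}Q$, so $c'$ is a convex combination of at most $n+1$ active gradients. Their indices and weights, together with $v=f(x_*)+\tau_K\mathbf e$, give the required point $\zeta_K$.

*Step 2: an algebraic relation.* Take $D=D_b$, for $b$ with $D_b\cap\Phi\neq\emptyset$, and write $\psi_K^b$ and $\psi^b$. For $\nu=1,\dots,n$, let $t_{\nu K}(b)$ be the minimum of $\psi^b_K\circ U$ over all points of the models with $x_\nu=a_\nu$, when there are such points.

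By Sard's theorem, for almost every $b$ the additional constraint preserves the independence of the active gradients, for all $K$ and $\nu$. We retain only these $b$. Lemma 3.3 then applies at a minimizer with $\dim\mathcal Z\le\min\{m-1,n\}-1$. Therefore $q\le N$ and $s\le N+4n\le3N$, and (3.1) is at most $2^{4N}2^{3N}d^N=\beta_2$.

By Lemma 3.1(i), we can pass to a subsequence of the indices $K$ along which the outer limit $\mathcal G$ of the union of the graphs of $t_{1K},\dots,t_{nK}$ is $(J,\beta_2)$-thin. The set $\mathcal G$ does not depend on $x_0$ or $\rho$.

*Step 3: negative values.* Let $x_0$ lie in a component of $S_*$ with more than one point, and let $\rho\le\rho_0$. There is a compact path
$$\Sigma\subset S_*\cap\{x:\|x-x_0\|\le2\rho\}$$
from $x_0$ to a point at distance $2\rho$. Let $\hat x$ be the midpoint of its endpoints, and put $\Omega=\Omega(\hat x,\rho)$. For some $\nu$, the $\nu$th coordinate takes on $\Sigma$ every value in $[\hat x_\nu-\rho,\hat x_\nu+\rho]$.

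For $b\in\Omega$ we have $\|a-x_0\|\le2\rho$, the set $D_b$ meets $\Phi$, and $D_b$ has distance at least $\rho$ from $\Sigma$. By strict efficiency, $\varphi(f(x)-f(y))$ has a negative maximum on the compact set
$$\{(x,y)\in\Sigma\times\Phi:\|x-y\|\ge\rho\}.$$
Hence there are $\kappa>0$ and a finite union $O\supset f(\Sigma)$ of open cubes such that $\psi^b\le-\kappa$ on $O$ for all $b\in\Omega$.

Let $Z_K\subset\mathbb R$ be the set of coordinates $x_\nu$ of those points of the models for which $U(\zeta)\in O$. By (F1), $Z_K$ is a union of intervals and points whose number is bounded independently of $K$. Pass to a further subsequence along which this number is constant and the endpoints converge. By (b), the closed limit intervals cover $[\hat x_\nu-\rho,\hat x_\nu+\rho]$. Thus each point of this interval, with finitely many exceptions, belongs to $Z_K$ for all large $K$.

It follows that $\limsup_K t_{\nu K}(b)\le-\kappa$ for almost every $b\in\Omega$. For such $b$, take a cluster point $(x_b,v_b)$ of the pairs $(x,U(\zeta))$ at the minimizers, and put $t_b=\psi^b(v_b)$. Then $(b,t_b)\in\mathcal G$. By (a) and the monotonicity of $\psi^b$,
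$$x_b\in\Phi,\qquad\psi^b(f(x_b))\le t_b<0 .$$

Lemma 3.1(ii) now gives some $b\in\Omega$ with $t_b\le-c\rho^{\beta_2}$, where $c>0$ depends only on $\mathcal G$ and $\Phi$. Take $x=x_b$. Any $y$ as in (3.6) lies outside $D_b$, so $\|y-x_0\|<5r+2\rho\le12\rho$. □

## 4 Hölder continuity of the solution mappings for $(\mathrm{VOP}_{\lambda,\mu})$

We begin with the upper estimate. Part (i) is the usual passage from growth to stability, as in [1, 2, 4]. Parts (ii) and (iii) need no growth or domination assumption.

**Theorem 4.1** *Assume (H1), (H2) and $WS\ne\emptyset$.*

(i) *In arbitrary normed spaces, if $\theta\ge l\operatorname{dist}(\cdot,WS)^\beta$ on $\Phi$ for some $l,\beta>0$, then*
$$e(S(\lambda,\mu),WS)\le e(WS(\lambda,\mu),WS)\le\Delta+(\varepsilon/l)^{1/\beta} \tag{4.1}$$
*whenever $\|\lambda-\lambda_0\|\le t_f$ and $\|\mu-\mu_0\|\le t_\Phi$.*

(ii) *If (VOP) is of type $(n,m,d)$ and $\Phi$ is compact, then (4.1) holds with $\beta=(4d)^N$ and some $l>0$.*

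(iii) *If (VOP) is of type $(n,m,d)$ and $B$ is bounded, the estimate in (ii) holds for $WS(\lambda,\mu)\cap B$ without compactness of $\Phi$, with $l$ depending on $B$.*

*Proof* Let $x\in WS(\lambda,\mu)$ and $\Delta<r<\Delta+1$. Choose $x'\in\Phi$ with $\|x-x'\|\le r$. Given $y\in\Phi$, choose $y'\in\Phi(\mu)$ with $\|y-y'\|\le r$. Since $\|f(x,\lambda)-f(y',\lambda)\|_+=0$, assumption (H2) gives
$$\|f(x')-f(y)\|_+\le2m_fr^\gamma+2n_f\|\lambda-\lambda_0\|^\delta .$$
The same bound therefore holds for $\theta(x')$. Moreover,
$$\operatorname{dist}(x,WS)\le r+(\theta(x')/l)^{1/\beta}.$$
Letting $r\downarrow\Delta$ proves (i). In (ii) and (iii) the points $x'$ stay in a bounded set, on which Proposition 3.1 supplies the error bound. □

By Remark 2.1, part (i) contains Theorems 3.1 and 3.2 of [4].

**Theorem 4.2** *Let (VOP) be of type $(n,m,d)$ with $\Phi$ compact. There is $c>0$, depending only on (VOP), such that every admissible perturbation satisfies*
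$$e(S_*,S(\lambda,\mu))\le\Delta+c\,\varepsilon^{1/(128d)^N}$$
*for all $(\lambda,\mu)$ near $(\lambda_0,\mu_0)$.*

*Proof* The case $\varepsilon=0$ is trivial. Let $c_1$ be the constant of Proposition 3.2, put $c_2=\max_i\|\ell_i\|$, and define $\rho$ by $c_1\rho^{\beta_2}=2c_2\varepsilon$. Near $(\lambda_0,\mu_0)$ we have $\rho\le\rho_0$.

Given $x_0\in S_*$, take $x$ as in (3.6), and take $x'\in\Phi(\mu)$ with $\|x-x'\|\le\Delta$. Let $x''$ minimize $\sum_i\ell_i(f(\cdot,\lambda))$ on the compact set
$$\{z\in\Phi(\mu):f(x',\lambda)-f(z,\lambda)\in C\}.$$
Since $\sum_i\ell_i>0$ on $C\setminus\{0\}$, we have $x''\in S(\lambda,\mu)$. Choose $y\in\Phi$ with $\|y-x''\|\le\Delta$. By (H2),
$$\varphi(f(x)-f(y))\ge\varphi(f(x',\lambda)-f(x'',\lambda))-c_2\varepsilon>-c_1\rho^{\beta_2}.$$
Hence (3.6) gives $\|x''-x_0\|\le\Delta+12\rho$. □

We can now state the main result.

**Theorem 4.3** *Let (VOP) be of type $(n,m,d)$ with $\Phi$ compact. Limits and estimates below refer to $(\lambda,\mu)$ tending to, or near, $(\lambda_0,\mu_0)$. The constant $c$ depends only on (VOP).*

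(i) *We have $e(S(\lambda,\mu),S)\to0$ for every admissible perturbation if and only if $WS=\operatorname{cl}S$. In that case every admissible perturbation satisfies*
$$e(S(\lambda,\mu),S)\le\Delta+c\,\varepsilon^{1/(4d)^N}.$$

(ii) *We have $H(S(\lambda,\mu),S)\to0$ for every admissible perturbation if and only if $WS=\operatorname{cl}S_*$. In that case every admissible perturbation satisfies*
$$\max\{H(S(\lambda,\mu),S),\ H(WS(\lambda,\mu),WS)\}\le\Delta+c\,\varepsilon^{1/(128d)^N}. \tag{4.2}$$

*Proof* Sufficiency and the estimates follow from Theorems 4.1 and 4.2, because an excess does not change when a set is replaced by its closure.

For necessity, let $|\cdot|$ be the Euclidean norm. For $x_0\in WS$ consider
$$f(x,\lambda)=f(x)+\lambda|x-x_0|^2\mathbf e,\qquad\Phi(\mu)=\Phi,\qquad\lambda\in\mathbb R,\quad\lambda_0=0.$$
This perturbation is admissible by (F1). We write $S(\lambda)$ for its solution set.

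(i) Let $\lambda>0$. If $y\in\Phi\setminus\{x_0\}$ and $f(x_0,\lambda)-f(y,\lambda)\in C$, then $f(x_0)-f(y)\in\operatorname{int}C$, which is impossible. Thus $x_0\in S(\lambda)$, and $e(S(\lambda),S)\to0$ gives $x_0\in\operatorname{cl}S$. Since $WS$ is closed, $WS=\operatorname{cl}S$.

(ii) By (i), $WS=\operatorname{cl}S$. Put $P(x)=\{y\in\Phi:f(x)-f(y)\in C\}$. By compactness, the sets
$$O_j=\{x\in WS:\operatorname{diam}P(x)<1/j\}$$
are open in $WS$, and their intersection is $S_*$.

Let $x_0\in WS$. As $\lambda\uparrow0$, there are $x\in S(\lambda)$ with $x\to x_0$. Every $y\in P(x)$ satisfies $|y-x_0|\le|x-x_0|$, since otherwise $f(x,\lambda)-f(y,\lambda)\in\operatorname{int}C$. The set $P(x)$ contains a point $x'\in S$, and $P(x')\subset P(x)$. Hence every $O_j$ is dense in $WS$, and Baire's theorem gives $WS=\operatorname{cl}S_*$. □

We next examine the power of $d$. The examples use the curve $(s,s^d,\dots,s^{d^{n-1}})$, familiar from the scalar theory [5, 6]. The domination relation allows several copies of it to act one after another.

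**Theorem 4.4** *Let $m,d\ge2$ and $C=\mathbb R^m_+$. Let $N_0$ be either of the numbers*

(i) $N_0=n(\min\{n,\lfloor m/2\rfloor\}+1)$;

(ii) $N_0=nm-(m-2)(m+1)/2$, *provided that $m\le n+1$.*

*There is a problem of type $(n,m,d)$ with $\Phi$ compact such that, when $\lambda x_1$ is subtracted from one objective,*
$$e(S(\lambda),WS)\ge c\lambda^{1/d^{N_0}} \tag{4.3}$$
*for some $c>0$ and all small $\lambda>0$. In case (i) the problem also satisfies $WS=\operatorname{cl}S_*$.*

*Proof* Put $k=\min\{n,\lfloor m/2\rfloor\}$ in (i) and $k=m-1$ in (ii). Let $\mathbf 1=(1,\dots,1)$ and
$$\Phi_0=\{x\in[0,1]^n:x_{i+1}=x_i^d,\ 1\le i\le n-k\}.$$
The numbers $p_j=x_{n-k+j}\in[0,1]$, $1\le j\le k$, are free coordinates on $\Phi_0$, and $p_1=x_1^{d^{n-k}}$. In each case we show that $WS\subset\{x_1\le0\}$. We then find a point of $S(\lambda)$ with $x_1=\sigma$, where $\lambda$ is a positive constant times $\sigma^{d^{N_0}}$. This proves (4.3).

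(i) Put $E=d^n$ and $p_{k+1}=0$. We use $2k$ objectives $A_1,B_1,\dots,A_k,B_k$, and repeat $A_1$ if $m>2k$. The feasible set consists of the following pieces, where $0\le s\le1$.

- On $\Phi_0$, let $A_j=p_j^d$ and $B_j=-p_{j+1}$ for all $j$.
- On $\Gamma_0=\{-s\mathbf 1\}$, let $A_j=-s$ and $B_j=s$ for all $j$.
- On $\Gamma_j=\{(s,s^d,\dots,s^{d^{n-1}})-3j\mathbf 1\}$, $1\le j\le k$, let $A_j=s$ and $B_j=-s^E$, and let $A_i=B_i=-2$ for $i\ne j$.

On $\Gamma_j$ we have $s^E=(x_n+3j)^d$. The pieces meet only at $0$, where the definitions agree. So the problem is of type $(n,m,d)$.

A point of $\Phi_0$ with $p_j^{dE}>p_{j+1}$ is strictly dominated by the point of $\Gamma_j$ with $s$ slightly below $p_j^d$. Backward induction on $j$ gives $WS\cap\Phi_0\subset\{0\}$.

Distinct points of one curve $\Gamma_j$ are incomparable. A point of $\Gamma_0$ with $s>0$ has all $A_j<0$, whereas some $A_j$ is nonnegative on each other piece. A point of $\Gamma_j$ with $j\ge1$ and $s>0$ has $B_k<0$, whereas $B_k\ge0$ on $\Phi_0\cup\Gamma_0$. For $i\ne j$ it also has $A_i=-2$, whereas $A_i\ge0$ on $\Gamma_i$. All these points are therefore strictly efficient, and
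$$WS=\operatorname{cl}S_*=\bigcup_{j=0}^k\Gamma_j\subset\{x_1\le0\}.$$

For small $\sigma>0$, take $x\in\Phi_0$ with $x_1=\sigma$ and $p_{j+1}=2p_j^{dE}$ for $j<k$. Put $\lambda=p_k^{dE}$, which is a constant times $\sigma^{d^{n(k+1)}}$. Replace $B_k$ by $B_k-\lambda x_1$; its value at $x$ is negative. No other feasible point is at least as good as $x$ in all objectives:

- On $\Gamma_0$, the new $B_k$ is nonnegative.
- On $\Gamma_j$ with $1\le j<k$, we would need $s\le p_j^d$ and $s^E\ge2p_j^{dE}$.
- On $\Gamma_k$, the inequality $s\le p_k^d$ makes the new $B_k$ at least $-\lambda+2\lambda>0$.
- On $\Phi_0$, the objective $A_1$ and the new $B_k$ force equal first coordinates. Then $A_j$ and $B_{j-1}$ force equal $p_j$ for $j\ge2$.

Thus $x\in S(\lambda)$.

(ii) The objectives are $f_0,\dots,f_k$. On $\Phi_0$ put $u_1=p_1^d$ and $u_j=p_j$ for $j\ge2$, and let $f_j=u_j$ and $f_0=-\sum_ju_j$. For $1\le j\le k$, let $\Gamma_j$ consist of the points $y-3j\mathbf 1$ with
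$$y_i\in[-1,1]\ \ (i<j),\qquad y_j\in[0,1],\qquad y_{i+1}=y_i^d\ \ (j\le i<n).$$
On $\Gamma_j$ let $f_i=y_i$ for $1\le i\le j$, $f_i=-1$ for $i>j$, and $f_0=-\sum_{i\le j}y_i-y_n^d$. Here $y_n^d=y_j^{E_j}$ with $E_j=d^{n-j+1}$. The feasible set is the union of $\Phi_0$ and these sets.

A point of $\Phi_0$ with $u_j^{E_j}>\sum_{i>j}u_i$ is strictly dominated by a point of $\Gamma_j$ with $y_i$ slightly below $u_i$ for $i\le j$. Hence $WS\cap\Phi_0\subset\{0\}$ and $WS\subset\{x_1\le0\}$.

Take $x\in\Phi_0$ with $x_1=\sigma$ and $u_{j+1}=u_j^{E_j}$ for $j<k$, and put $\lambda=u_k^{E_k}$. Then $\lambda=\sigma^{d^{N_0}}$, because
$$(n-k+1)+\sum_{j=1}^k(n-j+1)=N_0.$$
Replace $f_0$ by $f_0-\lambda x_1$, and consider a feasible point with $f_i\le u_i$ for all $i\ge1$. If it lies in $\Gamma_j$, its new $f_0$ is at least
$$-\sum_{i\le j}u_i-u_j^{E_j}+2\lambda\ \ge\ -\sum_iu_i+\lambda,$$
which exceeds the value at $x$. If it lies in $\Phi_0\setminus\{x\}$, its first coordinate is at most $\sigma$ and its old $f_0$ is larger than at $x$, so its new $f_0$ is larger too. Thus $x\in S(\lambda)$. □

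**Remark 4.1** In (i), $N_0=N$ for $m=2$ and for $m\ge2n$, and always $N_0\ge N/2$. Part (ii) shows that, for fixed $m$ and large $n$, the power $nm$ in Theorem 4.1 is optimal up to an additive constant. For $m=1$, minimize $|x_n^d-\lambda|$ on the curve
$$\Gamma=\{(s,s^d,\dots,s^{d^{n-1}}):0\le s\le1\}.$$
The unique solution moves by $\lambda^{1/d^n}$, so $N=n$ is optimal in this case too.

**Remark 4.2** For $m=2$ the power of $d$ in Theorem 4.2 is optimal by itself. With $E=d^n$, let $f=(s^E,-s^E)$ on $\Gamma$ and $f=(s,-s+s^E-\lambda)$ on $\Gamma-3\cdot\mathbf 1$. For $\lambda=0$ we have $\Gamma\setminus\{0\}\subset S_*$. For $\lambda>0$, every point of $\Gamma$ with $s^{E^2}<\lambda$ is dominated by the point of the second curve with parameter $s^E$. Hence $e(S_*,S(\lambda))\ge\lambda^{1/d^{2n}}$ for $0<\lambda\le1$.

## 5 Hölder continuity of the optimal value mappings for $(\mathrm{VOP}_{\lambda,\mu})$

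The preceding estimates pass to the optimal values. We do not claim that the resulting orders are optimal.

**Theorem 5.1** *Let (VOP) be of type $(n,m,d)$ with $\Phi$ compact, and let the perturbation be admissible. There is $c>0$ such that, for $(\lambda,\mu)$ near $(\lambda_0,\mu_0)$,*
$$e(WV(\lambda,\mu),WV)\le m_f\big(\Delta+c\,\varepsilon^{1/(4d)^N}\big)^\gamma+n_f\|\lambda-\lambda_0\|^\delta .$$
*If $WS=\operatorname{cl}S$, the same bound holds for $e(V(\lambda,\mu),V)$. If $WS=\operatorname{cl}S_*$, then*
$$\max\{H(V(\lambda,\mu),V),\ H(WV(\lambda,\mu),WV)\}\le m_f\big(\Delta+c\,\varepsilon^{1/(128d)^N}\big)^\gamma+n_f\|\lambda-\lambda_0\|^\delta .$$

*Proof* For $x\in\Phi(\mu)$ and $x_0\in\Phi$, assumption (H2) gives
$$\|f(x,\lambda)-f(x_0)\|\le m_f\|x-x_0\|^\gamma+n_f\|\lambda-\lambda_0\|^\delta .$$
Combine this with Theorems 4.1 and 4.3. □
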